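# Metastable Reasoning without Search: Tight Limits of Reweighting, Lookahead and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Wu, Lee and Suzuki (2025) model chain-of-thought (CoT) generation as a Markov chain with $K$ rapidly mixing clusters of size $M$, joined by sparse edges of probability $\varepsilon$. They show that search followed by reinforcement learning (RL) lowers the time to reach a target from $\widetilde\Theta(KM/\varepsilon)$ to $\widetilde\Theta(KM^2)$. Under their assumptions, we determine how much of this gain is available without search, to decoders that read transition probabilities but use neither state names nor the target. For memoryless rules with any fixed lookahead depth, the optimal worst-case hitting time is
$$\Theta\big(\min\{KM/\varepsilon,\ K^{3/2}M^2\log M\}\big).$$
Lookahead of depth $r$, up to a small multiple of $\log M$, multiplies the second term by $e^{-\Theta(r)}$. For samplers that have unlimited memory but see only next-step probabilities, the optimum is $\Theta(KM^2\log M)$. It is attained with a counter of $\log_2\log M+O(1)$ bits, which therefore matches the guarantee of search and RL without exploration or training. Both lower bounds hold on instances satisfying all hypotheses of the original hitting time theorem.

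## 1 Introduction

The reasoning of a language model can be improved by exploring its possible continuations and training on what is found. It can also be improved by changing only how the model is sampled (Karan and Du, 2025). To credit a speedup to search, one needs to know what the second approach can achieve by itself.

The model of Kim et al. (2025) makes this question precise. Easy reasoning steps stay within a cluster, and hard steps are rare transitions between clusters. Their search procedure locates the hard steps, and RL raises their probability. They argue that raising all small probabilities is no substitute, since unlikely steps also occur inside clusters. However, their lower bound for local information (their Theorem 5.3) concerns learning a label attached to a path, and does not bound hitting times. It leaves open how far the base rate $KM/\varepsilon$ can be improved without search.

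We answer this question for two classes of decoders. Two effects govern the answer.

- *Dilution.* A hard step can be hidden among order $M$ equally unlikely easy steps, and the decoder has to try all of them.
- *Drift.* Boosting the unlikely easy steps shifts the equilibrium of each cluster, and with it the choice of exit. A relative shift of order $K^{-1/2}$ is always harmless. A larger one can accumulate across clusters and carry the reasoner away from the target.

Drift is the more serious obstacle for memoryless rules, and a small amount of memory removes it.

### 1.1 Our Contributions

Section 2 defines the model and the decoders. Our results are as follows.

- In Section 3, we give a memoryless local rule whose hitting time is bounded independently of $\varepsilon$ and improves exponentially with the lookahead depth.
- In Section 4, we show that a sampler with one counter reaches every target in expected time $O(KM^2\log M)$.
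- In Section 5, we prove the corresponding lower bounds. Our main construction is a single chain on which every local rule of a given depth has just one free parameter, and no value of that parameter escapes the $K^{3/2}$ barrier.

| Decoder | Worst-case hitting time |
|---|---|
| Base model | $\Theta(KM/\varepsilon)$ |
| Search and RL of Kim et al. | $\Theta(KM^2\log^4M)$ |
| Best memoryless rule of fixed depth | $\Theta(\min\{KM/\varepsilon,\ K^{3/2}M^2\log M\})$ |
| Best probability-only sampler | $\Theta(KM^2\log M)$ |

Appendix A discusses further related work. The proofs are in Appendices B–D.

## 2 Metastable Dynamics and Decoding

### 2.1 The Reasoning Model

The state space is partitioned into clusters $C_1,\dots,C_K$ of size at most $M$. Cluster $C_k$ carries an irreducible kernel $P_k$ with stationary law $\mu_k$. The base kernel $p$ also has *sparse edges* between clusters. If $\kappa(x)$ is the total probability of the sparse edges leaving $x$, then $p(x,y)=(1-\kappa(x))P_k(x,y)$ for $x,y\in C_k$. A path is *valid* if all its steps have positive probability under $p$. We write $\tau$ and $\bar\tau$ for the first visit at a time $t\ge0$ and $t>0$, respectively.

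Throughout, $K$ and $M$ exceed a large constant, $K\le\mathrm{poly}(M)$, and
$$0<\varepsilon\le\varepsilon_{\max}:=M^{-1}(\log M)^{-4}.$$
Fix constants $0<\gamma\le1/3$, $d\ge2$ and a sufficiently small $c_0>0$. Implicit constants depend only on these and on the polynomial bounding $K$.

**Assumption 1 (clusters).** Each $P_k$ has pseudo-spectral gap at least $\gamma$, and $c_0/M\le\mu_k(x)\le1/(c_0M)$.

**Assumption 2 (sparse edges).** Between $1$ and $d$ sparse edges leave each cluster, and they lead to distinct clusters. Each has probability in $[c_0\varepsilon,\varepsilon]$.

**Assumption 3 (uniform escape).** For all $k\ne\ell$,
$$\sum_{x\in C_k}\mu_k(x)^2\,\mathbb P_x(\bar\tau_{C_\ell}<\bar\tau_x)\ge c_0\varepsilon/M .$$

These are taken from Assumptions 1, 2 and 4 of Kim et al. We call such a kernel *admissible*. Our upper bounds hold for all admissible kernels and all pairs of start and target states.

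Our lower bounds use instances with more properties. Let $p^s$ be obtained by multiplying the sparse probabilities by $s/\varepsilon$, with the $P_k$ fixed. An instance $(p,X_{\rm in},X_{\rm out})$ is *strongly admissible* if:

1. for every $0<s\le\varepsilon_{\max}$, the kernel $p^s$ is admissible with $s$ in place of $\varepsilon$;
2. Assumption 1 also holds for the stochastic complements of each $p^s$, that is, for the chain observed only while it is in a given cluster;
3. every valid path from $X_{\rm in}$ to $X_{\rm out}$ has at least $K/2$ sparse edges.

On such instances, the search and RL procedure of Kim et al. produces $p^s$ with $s=(1-o(1))\varepsilon_{\max}$, with high probability. The hitting time of $p^s$ is $\widetilde\Theta(KM/s)$ by their Theorem 3.2. Lemmas B.3 and B.4 show that no logarithm is hidden, which gives the first two rows of the table.

### 2.2 Decoders without Search

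The *depth-$r$ view* at $x$ is the weighted directed graph, rooted at $x$, formed by all edges leaving states at directed distance less than $r$ from $x$. The depth-one view is the row $p(x,\cdot)$.

**Definition 2.1.** A *depth-$r$ rule* assigns to each depth-$r$ view a distribution on the successors of the root, in a way that commutes with isomorphisms of rooted weighted graphs. Applying it at every state defines a Markov kernel.

Temperature scaling is a depth-one rule, as are top-$k$ and nucleus sampling with random tie-breaking. Deeper rules may perform any computation on the view, including testing whether two continuations meet.

**Definition 2.2.** A *probability-only sampler* is shown, at each step, the multiset of nonzero entries of the current row. It selects one value, using private randomness and all its past observations and choices. It then moves to a uniformly random successor having that value.

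Both kinds of decoder produce valid paths, and both may depend on $K,M,\varepsilon$ and the constants. Neither uses state names. Like the fine-tuned model of Kim et al., neither is told the target. We count generated steps and do not charge for inspecting a view.

## 3 Local Reweighting Improves the Pretrained Model

Let $\mathrm{In}(y)$ and $\mathrm{Out}(x)$ be the sets of predecessors of $y$ and successors of $x$.

> **Algorithm 1: Depth-$r$ reweighting.** Set $t=r-1$, $\beta=e^{-\gamma t/2}$ and $\delta=c_2/(\beta M\sqrt K\log M)$, where $c_2$ is a small constant. If $\delta\le\varepsilon$, keep $p$. Otherwise, at state $x$:
>
> 1. Flag each edge $(x,y)$ such that $p(x,y)\le\varepsilon$ and both $p^t(x,\mathrm{In}(y))$ and $p^t(y,\mathrm{Out}(x))$ are at most $(c_0^{-1}+3)\beta$.
> 2. Multiply the flagged probabilities by $\delta/\varepsilon$ and normalize the row.

For $r=1$, this boosts every edge of probability at most $\varepsilon$ by a common factor.

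**Theorem 3.1 (hitting time of local reweighting).** Let $p$ be admissible and $1\le r\le2\gamma^{-1}\log M$. Algorithm 1 is a depth-$r$ rule, and all its expected hitting times are
$$O\Big(\min\Big\{\frac{KM}{\varepsilon},\ e^{-\gamma r/2}K^{3/2}M^2\log M\Big\}\Big).$$

The two tests retain every sparse edge but leave only $O(\beta M)$ flagged edges at each state. The value of $\delta$ then keeps the relative change in exit probabilities at $O(K^{-1/2})$.

## 4 A Counter Matches Search and RL

Let $F$ be obtained from $p$ by deleting all edges of probability at most $\varepsilon$ and normalizing the rows. At most $\eta:=2M\varepsilon$ of the mass of any row is deleted. Hence
$$p=(1-\eta)F+\eta G$$
for a kernel $G$ supported on valid steps. Both $F(x,y)$ and $G(x,y)$ depend only on $p(x,y)$ and the multiset of entries of its row.

> **Algorithm 2: Counter sampling.** Let $t_0$ be the integer part of a large constant times $\log M$. If the last $t_0$ steps all used $F$, take a step of $G$. Otherwise, take a step of $G$ with probability $\eta$ and a step of $F$ with probability $1-\eta$.

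**Theorem 4.1 (hitting time of counter sampling).** Algorithm 2 is a probability-only sampler with $t_0+1$ memory states. For admissible $p$, all its expected hitting times are $O(KM^2\log M)$.

After $t_0$ steps of $F$ the cluster has mixed, so further steps of $F$ can be omitted with negligible effect on the sequence of clusters. The sampler never learns which edges are sparse. Thus Theorem 4.1 is consistent with the hardness of the logic task of Kim et al., where this knowledge is required.

## 5 Faster Reasoning is Hard without Search

### 5.1 Memoryless Rules

Our main result is the following.

**Theorem 5.1 (lower bound for local rules).** There is an absolute constant $\alpha>0$ with the following property. For all $K,M,\varepsilon$ as in Section 2 and all $1\le r\le\alpha\log M$, there is a strongly admissible instance on which every depth-$r$ rule has
$$\mathbb E_{X_{\rm in}}[\tau_{X_{\rm out}}]=\Omega\Big(\min\Big\{\frac{KM}{\varepsilon},\ 7^{-19r}K^{3/2}M^2\log M\Big\}\Big).$$

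In the construction all views are isomorphic, so a rule can only choose one common probability $\delta$ for the unlikely edges. Many of these edges lead close to one of the two exits of a cluster. For fixed $r$ and small $\delta$, this favors that exit by a factor $1+\Omega(\delta M\log M)$. The clusters form a directed cylinder of height up to $\sqrt K$, in which the favored exit points away from the target. Small $\delta$ makes each crossing slow, and large $\delta$ makes the cylinder hard to climb.

**Corollary 5.2 (scaling with depth).** Consider worst-case hitting times over admissible kernels, or over strongly admissible instances.

1. For each fixed $r$, the optimum among depth-$r$ rules is $\Theta_r(\min\{KM/\varepsilon,\ K^{3/2}M^2\log M\})$. In particular, if $\varepsilon\ge(M\sqrt K\log M)^{-1}$, no such rule improves on the base model by more than a constant factor.
2. If $\log^7M\le K\le M^2$ and $\varepsilon\le(M\sqrt K\log M)^{-1}$, the least depth that attains the guarantee $O(KM^2\log^4M)$ of search and RL is $\Theta(\log K)$.

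**Remark 5.3.** All rows of the hard instance have the same entries. Sampling paths of any fixed length proportionally to a power of their probability, as in Karan and Du (2025), therefore gives the same law as a temperature change. So power sampling is subject to the bound for $r=1$, whatever its horizon.

### 5.2 Samplers with Memory

**Theorem 5.4 (lower bound for samplers).** For all $K,M,\varepsilon$ as in Section 2, there is a strongly admissible instance on which every probability-only sampler has $\mathbb E_{X_{\rm in}}[\tau_{X_{\rm out}}]=\Omega(KM^2\log M)$.

Thus Algorithm 2 is optimal in its class, including the logarithm, even against samplers with unlimited memory.

## 6 Conclusion

We determined the optimal hitting times of two classes of search-free decoders in the metastable CoT model. For small $\varepsilon$, the worst-case hitting time of the best fixed-depth memoryless rule is $\Theta(\sqrt K/\log^3M)$ times that of the search and RL procedure of Kim et al. That procedure has no advantage in hitting time over a sampler with a counter. We do not claim that it is the best possible use of search.

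**Future directions.** The constants in the exponential dependence on $r$ differ between Theorems 3.1 and 5.1. Our lower bounds do not cover decoders that use state names. It would also be interesting to find the optimal rate with a bounded number of memory states.

## Appendix A. Additional Related Works

**Inference-time algorithms.** Azarmehr et al. (2026) characterize the optimal way to reach a target in a Markov chain with rewinding, given target-dependent optimal values. Zhou et al. (2026) analyze the mixing of a power sampler on a reasoning tree. Our decoders neither rewind nor receive information about the target.

**Local rules for random walks.** The closest analogue of Definition 2.1 is the work of Ikeda et al. (2009) and David and Feige (2016) on undirected graphs. There, rules based on neighboring degrees already attain the optimal worst-case order $n^2$ on $n$ vertices, and the analysis relies on reversibility. The use of identical views to constrain an anonymous algorithm goes back to Angluin (1980). Kim et al. also use locally isomorphic graphs in their learning lower bound.

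**Perturbation and multiscale simulation.** O'Cinneide (1993) and Thiede et al. (2014) bound the sensitivity of stationary laws to entrywise perturbations. O'Cinneide's general bound tolerates relative errors of order $1/K$ on $K$ states. We use uniform escape and a standard change of measure to tolerate $K^{-1/2}$. Identity (1) below is a version, for killed chains, of the formula of Schweitzer (1968). Running fast dynamics only until they equilibrate is a standard idea in multiscale simulation (E et al., 2005), which Algorithm 2 applies without knowing which transitions leave a cluster.

## Appendix B. Preliminaries

Measures are row vectors, and $\mathbf 1_z$ is the unit mass at $z$. Let $\|E\|_*$ be the largest absolute row or column sum of a matrix $E$. For an irreducible chain with stationary law $\pi$ and $x\ne y$, we use the commute identity (Aldous and Fill, 2002, Chapter 2)
$$\pi(x)\,\mathbb P_x(\bar\tau_y<\bar\tau_x)=(\mathbb E_x\tau_y+\mathbb E_y\tau_x)^{-1}.$$

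### B.1 Perturbation within a Cluster

Let $P$ satisfy Assumption 1, with stationary law $\mu$. Let $\Pi$ have all rows equal to $\mu$, and put $Z=\sum_{t\ge0}(P^t-\Pi)$. The pseudo-spectral gap (Paulin, 2015) equals $\max_{m\ge1}(1-\|P^m-\Pi\|_\mu^2)/m$, where $\|\cdot\|_\mu$ is the operator norm on $L^2(\mu)$.

**Lemma B.1.** We have $\|P^t-\Pi\|_\mu\le2e^{-\gamma t/2}$. The entries of $Z$ are $O(1)$, and $\|Z\|_*=O(\log M)$.

*Proof.* For some $m\le1/\gamma$ we have $\|P^m-\Pi\|_\mu^2\le e^{-m\gamma}$. Submultiplicativity gives the first claim. Since $\mu=\Theta(1/M)$, the entries of $P^t-\Pi$ are $O(e^{-\gamma t/2})$ and the column sums of $P^t$ are $O(1)$. Hence $\|P^t-\Pi\|_*=O(\min\{1,Me^{-\gamma t/2}\})$. Sum over $t$. ∎

Let $Q=P+E$ be irreducible and substochastic, with nonzero row deficits $\kappa=\mathbf 1-Q\mathbf 1$. Let $g=g_z=\sum_tQ^t(z,\cdot)$ count expected visits before killing, and let $T=\sum_xg(x)$. Multiplying $g(I-P)=\mathbf 1_z+gE$ by $Z$ gives
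$$g=T\mu+(\mathbf 1_z+gE)Z.\tag{1}$$
This does not require $E$ to be small.

**Lemma B.2.** Suppose $\|Q-P\|_*\le\zeta\le c_1/\log M$, for a small constant $c_1$.

1. If $Q$ is as above and $\kappa$ is supported on at most $d$ states, then $g_z=(1+O(\zeta\log M))\,\mu/(\mu\kappa)$ entrywise.
2. If instead $Q$ is stochastic, every stationary law of $Q$ equals $(1+O(\zeta\log M))\mu$ entrywise.

*Proof.* We have $1=g\kappa\le d\zeta\|g\|_\infty$. So (1) and Lemma B.1 give $\|g-T\mu\|_\infty=O(\zeta\log M)\|g\|_\infty$. It follows that $g=(1+O(\zeta\log M))T\mu$, and $g\kappa=1$ determines $T$. For the second claim, apply the same estimate to the identity $\mu'=\mu+\mu'EZ$ satisfied by a stationary law $\mu'$. ∎

### B.2 The Crossing Chain

Let $p$ satisfy Assumptions 1 and 2. Call a kernel $q$ with the same support *$(s,\zeta)$-regular* if its sparse probabilities lie in $[c_0s/2,s]$ and its diagonal blocks satisfy $\|Q_k-P_k\|_*\le\zeta\le c_1/\log M$. In particular, $p^s$ is $(s,ds)$-regular. For small $c_1$, Lemma B.2 gives the following from every start $z\in C_k$.

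- **(R1)** We have $g_z(x)=\Theta(1/s)$ for $x\in C_k$, and the mean time to leave $C_k$ is $\Theta(M/s)$.
- **(R2)** Each $y\in C_k$ is visited before leaving with probability $g_z(y)/g_y(y)\ge1/2$.
- **(R3)** The chain leaves along the sparse edge $(x,y)$ with probability
$$(1+O(\zeta\log M))\frac{\mu_k(x)q(x,y)}{\sum_{x'\in C_k,\,y'\notin C_k}\mu_k(x')q(x',y')}.$$

The *crossing chain* $J_q$ moves from $z$ to the first state that $q$ visits outside the cluster of $z$. Let $N(q)$ be the maximum, over starting states and target clusters, of its expected number of steps to reach the cluster.

**Lemma B.3.** If $q$ is $(s,\zeta)$-regular, its maximal expected hitting time is $\Theta(N(q)M/s)$.

*Proof.* Given the past, each sojourn in a cluster has mean length $\Theta(M/s)$ by (R1). The expected time to reach a cluster is therefore $\Theta(M/s)$ times the expected number of crossings. By (R2), a target state is found after at most two visits to its cluster in expectation. ∎

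**Lemma B.4.** Under Assumptions 1 and 2, Assumption 3 implies $N(p)=O(K)$. Conversely, if $N(p)=O(K)$ and the stationary law satisfies $\pi(C_k)=O(1/K)$ for all $k$, then Assumption 3 holds with some constant.

*Proof.* Either hypothesis makes $p$ irreducible. The restriction of $\pi$ to $C_k$ is a nonnegative combination of the $g_z$, weighted by the flow into the cluster. Hence $\pi(x)=\Theta(\pi(C_k)/M)$ on $C_k$. For $x\in C_k$ and $y\in C_\ell$ with $k\ne\ell$, (R1) and (R2) give
$$\tfrac12\mathbb P_x(\bar\tau_{C_\ell}<\bar\tau_x)\le\mathbb P_x(\bar\tau_y<\bar\tau_x)\le\mathbb P_x(\bar\tau_{C_\ell}<\bar\tau_x)\le\frac1{g_x(x)}=O(\varepsilon).$$

Under Assumption 3, some $x\in C_k$ has $\mathbb P_x(\bar\tau_y<\bar\tau_x)=\Omega(\varepsilon)$ for all $y\in C_\ell$. The commute identity is symmetric in $x,y$, so $\pi(x)=O(\pi(y))$. As $k,\ell$ are arbitrary, $\pi=\Theta(1/(KM))$ everywhere. The same identity now gives $\mathbb E_y\tau_{C_k}\le\mathbb E_y\tau_x=O(KM/\varepsilon)$. By (R1), $N(p)=O(K)$.

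Conversely, Lemma B.3 and the commute identity give $\pi(x)\mathbb P_x(\bar\tau_y<\bar\tau_x)=\Omega(\varepsilon/(KM))$. Since $\pi(x)=O(1/(KM))$, every probability in Assumption 3 is $\Omega(\varepsilon)$. ∎

**Lemma B.5.** Let $J,J'$ be kernels with $|J'-J|\le\xi J$ entrywise, where $\xi\le1/2$. Suppose $J$ reaches a set in expected time at most $N$ from every state, and put $n=\lceil2N\rceil$. Then $J'$ reaches it in expected time at most $4ne^{2\xi^2n}$.

*Proof.* Each row satisfies $\sum J^2/J'=1+\sum(J-J')^2/J'\le1+2\xi^2$. Let $\mathcal E$ be the event of reaching the set within $n$ steps. By Markov's inequality and Cauchy–Schwarz,
$$\tfrac14\le\mathbb P(\mathcal E)^2\le\mathbb P'(\mathcal E)(1+2\xi^2)^n .$$
Apply this to successive blocks of $n$ steps. ∎

## Appendix C. Proofs for the Decoding Algorithms

### C.1 Proof of Theorem 3.1

The tests use only rows of states within distance $t=r-1$ of $x$, and they are invariant under isomorphism. If $\delta\le\varepsilon$, the bound follows from Lemmas B.3 and B.4. Assume $\delta>\varepsilon$.

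The range of $r$ gives $\beta\ge1/M$. For $x\in C_k$, the laws $p^t(x,\cdot)$ and $P_k^t(x,\cdot)$ differ in total variation by at most $td\varepsilon\le\beta$.

*Every sparse edge is flagged.* Let $(x,y)$ lead from $C_k$ to $C_\ell$. By Assumption 2, $\mathrm{In}(y)\cap C_k=\{x\}$ and $\mathrm{Out}(x)\cap C_\ell=\{y\}$. By Lemma B.1,
$$p^t(x,\mathrm{In}(y))\le P_k^t(x,x)+\beta\le\mu_k(x)+3\beta\le(c_0^{-1}+3)\beta.$$
The second test is passed in the same way.

*Few other edges are flagged.* Fix a state of $C_k$. Let $W$ be either its flagged predecessors in $C_k$ or its flagged successors in $C_k$. The corresponding test gives $P_k^t(w,W)=O(\beta)$ for all $w\in W$. Therefore
$$\mu_k(W)^2-2\beta\mu_k(W)\le\langle\mathbf 1_W,P_k^t\mathbf 1_W\rangle_{\mu_k}=O(\beta)\mu_k(W),$$
and $|W|=O(\beta M)$.

*The crossing chain changes little.* Let $q$ be the decoded kernel. Its row normalizers lie in $[1,1+O(\beta M\delta)]$. Within a cluster,
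$$|q(x,y)-P_k(x,y)|\le O(\beta M\delta)P_k(x,y)+\delta\,\mathbf 1\{(x,y)\text{ is flagged}\}.$$
Thus $q$ is $(\delta,\zeta)$-regular with $\zeta=O(\beta M\delta)=O(c_2/(\sqrt K\log M))$, and $p$ is $(\varepsilon,\zeta)$-regular. On sparse edges, $q=(1+O(\zeta))(\delta/\varepsilon)p$. The common factor cancels in (R3), so
$$J_q=(1+O(c_2/\sqrt K))J_p$$
entrywise. Lemmas B.4 and B.5 give $N(q)=O(K)$. By Lemma B.3, all hitting times are $O(KM/\delta)$, as claimed. ∎

### C.2 Proof of Theorem 4.1

The kernel $F$ is block diagonal. Its blocks satisfy $|F_k-P_k|\le O(\eta)P_k+2\varepsilon$ entrywise, so $\|F_k-P_k\|_*=O(\eta)=O(\log^{-4}M)$.

For some $t_1=O(\log M)$, any two rows of $P_k^{t_1}$ are within $1/4$ in total variation. Any two rows of $F_k^{t_1}$ are then within $1/4+O(\eta t_1)\le1/2$. We may therefore choose $t_0=O(\log M)$ so that, for $j\ge t_0$, every row of $F_k^j$ is within $(KM)^{-3}$ of stationarity. By Lemma B.2(2), all entries of $F_k^{t_0}$ are $\Omega(1/M)$.

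Call a run of $F$-steps followed by one $G$-step a *round*. One round of the base chain and one round of Algorithm 2 have the respective kernels
$$\sum_{j\ge0}\eta(1-\eta)^jF^jG\qquad\text{and}\qquad\sum_{j\ge0}\eta(1-\eta)^jF^{\min\{j,t_0\}}G.$$
Their rows differ by at most $2(KM)^{-3}$ in total variation.

Let the target lie in $C_\ell$. The base chain can enter $C_\ell$ only at the end of a round. By Wald's identity and Lemmas B.3 and B.4, this takes $\eta\,\mathbb E\tau_{C_\ell}=O(KM^2)$ rounds in expectation. Markov's inequality and a coupling of the rounds show that, from any state, Algorithm 2 begins a round in $C_\ell$ within $O(KM^2)$ rounds with probability at least $1/3$.

Each round begun in $C_\ell$ visits the target with probability at least $(1-\eta)^{t_0}\,\Omega(1/M)=\Omega(1/M)$. It leaves the cluster with probability at most $d\varepsilon/\eta=d/(2M)$. So the target is visited within $M$ further rounds with probability $\Omega(1)$. Repeating the argument, the expected number of rounds is $O(KM^2)$. Each round has at most $t_0+1$ steps. ∎

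## Appendix D. Proofs for the Lower Bounds

### D.1 The Underlying Expander

We use the graphs of Lubotzky et al. (1988) for the prime $5$ and a second prime congruent to $1$ modulo $20$. Each is a Cayley graph on a group $V$, with a generating set $\Sigma_0$ of three inverse pairs. Its girth is at least $\frac23\log_5|V|$. All nontrivial eigenvalues of its simple random walk $P$ have modulus at most $\lambda=\sqrt5/3$.

By the prime number theorem for progressions, we can choose $|V|\in[M/2,M]$. Replacing $M$ by $|V|$ changes only constants, so assume $|V|=M$. In this appendix, $Z$ and all distances refer to this undirected graph. A ball of radius $t$ has at most $7^t$ vertices.

Let $L=\lfloor\frac1{20}\log M\rfloor$, so that $7^L\le M^{0.1}$ and $\lambda^L=O(M^{-0.014})$. Fix a generator $\sigma$, and define the *entry* and the two *exits* by
$$x_\circ=1,\qquad a=\sigma^{2L},\qquad b=\sigma^{-2L}.$$
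Since $8L$ is less than the girth, $a$ and $b$ are at distance $2L$ from $x_\circ$ and $4L$ from each other.

**Lemma D.1.** A kernel $Q$ on $V$ with $\|Q-P\|_*=o(1/\log M)$ satisfies Assumption 1 with $\gamma=1/3$.

*Proof.* By Lemma B.2(2), any stationary law $\mu'$ equals $(1+o(1))/M$ everywhere. Since $\|E\|_2\le\|E\|_*$, we get $\|Q-\mathbf 1\mu'\|_{\mu'}\le\lambda+o(1)$. Finally, $1-\lambda^2=4/9>1/3$. ∎

In both constructions below, each cluster is a copy of $V$ with added edges of probability $\varepsilon$, and is entered only at $x_\circ$. The stochastic complement is then obtained by redirecting the outgoing sparse edges to the cluster's own entry. Both it and $P_k$ are within $O(M\varepsilon_{\max})$ of $P$ in $\|\cdot\|_*$, so Lemma D.1 applies to both.

### D.2 Proof of Theorem 5.1

#### Construction of a cluster

Let $\rho=\lfloor\alpha(\log M)/r\rfloor\ge1$. Greedily partition the ball of radius $\rho$ around $a$ into at most $7^{8r}$ classes, each with pairwise distances greater than $8r$. The sum of $\sum_{t\le\rho}P^t(w,a)$ over this ball is $\rho+1$. So some class $A$ satisfies
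$$\sum_{w\in A}\sum_{t\le\rho}P^t(w,a)\ge7^{-8r}\rho.\tag{2}$$
Put $D=|A|\le7^\rho$. Every state will have $D$ *rare* edges of probability $\varepsilon$, and its six *dense* Cayley edges will share the remaining probability equally. We want many states to send their rare edges to $A$, while no view reveals this.

*Tags.* Let $\Sigma=\Sigma_0\sqcup[D]$ and $\mathcal T=\mathbb Z_{2r+1}\times\Sigma^{2r+1}$. A letter acts on a tag by incrementing the first coordinate and shifting itself into the second. For each tag $\omega$, the map $v\mapsto\omega v$ is injective on words of length at most $2r$, because the first coordinate gives the length and the second gives the letters.

Let $\chi=7^{2r}+1$. Since $\rho r\le\alpha\log M$, a small absolute $\alpha$ ensures
$$\chi|\mathcal T|\le M^{0.001},\qquad7^{\rho+20r}\le M^{0.001}.\tag{3}$$
In particular, $\rho+20r\le L$.

*Landings.* Fix a tag $\omega_0$. Choose states $w(c,\omega)$ for $(c,\omega)\in[\chi]\times\mathcal T$, at pairwise distances greater than $8r$, as follows. The states $w(1,\omega_0j)$ for $j\in[D]$ enumerate $A$. Next, $w(2,\omega_0)=x_\circ$. The others are chosen greedily at distance at least $L$ from $a$ and $b$, which (3) permits. We call these states *landings*. All of them are at distance at least $L$ from $b$. The *zone* of a landing is its ball of radius $r$, and a state in no zone is *free*.

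*Marked states.* Call a state *remote* if it is not an exit and is at distance greater than $3r$ from every landing. Every state is within $6r+2$ of a remote state. To see this, first step off the exit if necessary. If a landing is now within $3r$, move to a non-exit at distance exactly $3r+1$ from that landing.

*Mark* a maximal set of remote states with pairwise distances greater than $2r$. Then every state is within $10r$ of a marked state, so at least $7^{-10r}M$ states are marked.

*Labels.* Each state receives a color and a tag. These serve only to define the edges. The zone state $w(c,\omega)u$, where $u$ is a reduced word in $\Sigma_0$ of length at most $r$, receives $(c,\omega u)$. Free states receive the tag $\omega_0$. Marked states receive color $1$, and the other free states are colored greedily from $\{2,\dots,\chi\}$ so that
$$\text{a free state shares its color with no other state within distance }2r.\tag{4}$$
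Marked states satisfy (4) by construction.

*Rare edges.* The $j$th rare edge of a state labeled $(c,\omega)$ goes to $w(c,\omega j)$. In particular, every marked state has a rare edge to every state of $A$.

#### Connecting the clusters

Below, the first rare edges of $a$ and $b$ are redirected to other clusters. Let $R$ be the adjacency matrix of the remaining rare edges, let $\deg(w)$ be its column sums, and define
$$\Lambda_x=\sum_w\deg(w)Z(w,x),\qquad\Lambda=\Lambda_a.$$

**Lemma D.2.** We have $\frac12M^{0.999}\le\frac127^{-18r}\rho M\le\Lambda=O(M\log M)$. Moreover,
$$\sum_w\deg(w)|Z(w,a)|\le2\Lambda,\qquad\sum_w\deg(w)|Z(w,b)|\le M^{0.991}.$$

*Proof.* Truncating the series for $Z$ at $\lceil4\log M\rceil$ gives
$$Z(w,a)\ge\sum_{t\le\rho}P^t(w,a)-O(M^{-1}\log M).$$
Since $\sum_w\deg(w)\le MD$, the error terms contribute $O(D\log M)$ in total. On $A$ we have $\deg\ge7^{-10r}M$. With (2) and (3), this proves the lower bounds on $\Lambda$ and the first absolute bound. The upper bound on $\Lambda$ follows from $\deg\le M$ and Lemma B.1.

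For a landing $w$, we have $P^t(w,b)=0$ for $t<L$. Hence $|Z(w,b)|\le L/M+\lambda^L/(1-\lambda)\le M^{-0.01}$, which gives the last bound. ∎

Set
$$n=\big\lfloor\min\{\sqrt K/2,\ 1/(\varepsilon\Lambda)\}\big\rfloor,\qquad m=\lfloor K/(2n)\rfloor.$$
Since $\varepsilon\Lambda=O(\log^{-3}M)$ and $K$ is large, we have $2000\le n\le m$ and $K/4\le nm\le K/2$.

Index $nm$ copies of the cluster by the *cylinder* $[n]\times\mathbb Z_m$. In cluster $(i,j)$, redirect the first rare edge of $a$ to the entry of $(\max\{i-1,1\},j+1)$. Redirect the first rare edge of $b$ to the entry of $(\min\{i+1,n\},j+1)$.

Subdivide the $b$-edge of cluster $(n,0)$ by a directed path through the remaining $K-nm$ clusters, called the *tail*. In tail clusters only the $b$-edge is redirected. Let $X_{\rm in}$ be the entry of $(n,1)$, and let $X_{\rm out}$ be the entry of the last tail cluster.

This defines $p$, whose sparse edges are the redirected ones. The kernels $P_k$ are obtained by deleting those edges and normalizing. Assumption 2 holds, and every valid path from $X_{\rm in}$ to $X_{\rm out}$ has at least $K/2$ sparse edges.

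#### Every rule has one parameter

For $0\le\delta\le1/D$, let $p_\delta$ give probability $\delta$ to each rare edge, including the sparse ones, and $(1-D\delta)/6$ to each dense edge.

**Lemma D.3.** Every depth-$r$ rule transforms $p$ into $p_\delta$ for some $\delta$.

*Proof.* A word over $\Sigma$ specifies a path from any state $x$. Call it reduced if no generator is adjacent to its inverse. We claim that distinct reduced words of length at most $r$ have distinct endpoints.

First consider a cluster before redirection. Write a word as $uv$, where $u$ is its longest prefix over $\Sigma_0$. If $xu$ has label $(c,\omega)$, the endpoint has label $(c,\omega v)$. Indeed, every rare letter leads to a landing, and the dense letters following it stay in that zone.

Suppose $uv$ and $u'v'$ have the same endpoint. If $u=u'$, injectivity of the tag action gives $v=v'$. Otherwise, $xu$ and $xu'$ are distinct by the girth bound, have the same color, and lie within distance $2r$. By (4) neither is free, and by the separation of landings they lie in one zone. Write them as $w(c,\omega)y$ and $w(c,\omega)y'$, for distinct reduced words $y,y'$ of length at most $r$. Then $\omega yv=\omega y'v'$, so $yv=y'v'$. Taking longest prefixes over $\Sigma_0$ gives $y=y'$, a contradiction.

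Now include redirection. A path of length at most $r$ from an entry stays in zones of color $2$, and these contain neither exit. So any path of length at most $r$ crosses at most once. If it crosses, its final cluster determines the exit used. The claim for a single cluster then determines the word before and after the crossing. This proves the claim.

Consequently, every view is isomorphic to one weighted graph on the reduced words of length at most $r$, in which edges append a letter and reduce. The automorphisms of this rooted graph are transitive on the dense successors of the root and on its rare successors. The lemma follows from Definition 2.1. ∎

For either $p^s$ or $p_\delta$, let $g$ count expected visits in a cylinder cluster from entry until exit, and let $T=\sum_xg(x)$. Let $h_a,h_b$ be the two exit probabilities, and put $\theta=h_b/h_a=g(b)/g(a)$. With the tail contracted to an edge, the crossing chain advances $j$ by one and moves $i$ according to a birth–death kernel $B$. Its stationary law is
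$$\varpi(i,j)=\frac{\theta^i}{m\sum_{k=1}^n\theta^k}.\tag{5}$$

#### The base chain is balanced

**Lemma D.4.** The instance is strongly admissible.

*Proof.* Only Assumption 3 for $p^s$, $0<s\le\varepsilon_{\max}$, remains to be checked.

*Exit probabilities.* Let $f=Z(\cdot,a)-Z(\cdot,b)$. The matrices $Z$ and $PZ$ are symmetric and invariant under left translation, and $b=a^{-1}$. Hence $f(x_\circ)=0$ and $Pf(b)=-Pf(a)=O(1)$. With $E_0=P_k-P$, identity (1) gives
$$g(a)-g(b)=gE_0f-h_a\,P_kf(a)-h_b\,P_kf(b).$$
Here $E_0=-D\varepsilon P+\varepsilon R$, up to a correction in rows $a,b$ of total absolute mass $O(\varepsilon)$. By (R1), $\|g\|_\infty=O(1/s)$. Lemmas B.1 and D.2 therefore give
$$|gE_0f|=O\big(\varepsilon(D\log M+\Lambda)/s\big)=O(\varepsilon\Lambda/s).$$
Also $P_kf=Pf+O(D\varepsilon)$. Since $h_x=sg(x)$, multiplying by $s$ yields
$$(1+O(s))(h_a-h_b)=O(\varepsilon\Lambda).$$
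As $\varepsilon\Lambda=o(1)$ and $\varepsilon\Lambda\le1/n$, we obtain $|\log\theta|=O(1/n)$. In particular, $\varpi=\Theta(1/K)$.

*Hitting times in the cylinder.* For $1\le k<n$, the kernel $B$ has the eigenvalue and eigenfunction
$$\lambda_k=2\sqrt{h_ah_b}\cos(\pi k/n),\qquad\phi_k(i)\propto\theta^{-i/2}\sin(\pi ki/n+\varphi_k).$$
The phase is chosen so that $\phi_k(0)=\phi_k(1)$, which also gives $\phi_k(n)=\phi_k(n+1)$. The squares of the sines sum to $n/2$ over $i\in[n]$. So $\|\phi_k\|_\infty=O(1)$ after normalization in $L^2$ of the stationary law.

With $k_*=\min\{k,n-k\}$, we have $|\lambda_k|\le e^{-k_*^2/n^2}$. The spectral formula for hitting times of a reversible chain (Aldous and Fill, 2002, Chapters 2–3), applied to $B^m$, gives
$$\mathbb E_i\tau_{i'}=\sum_{k=1}^{n-1}\frac{\phi_k(i')(\phi_k(i')-\phi_k(i))}{1-\lambda_k^m}=O\Big(\sum_{k=1}^{n-1}\Big(1+\frac{n^2}{mk_*^2}\Big)\Big)=O(n).$$
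The cylinder chain visits each column once every $m$ steps, so its hitting times are $O(mn)=O(K)$.

*The tail.* By the commute identity, the expected number of visits to $(n,0)$ before reaching any other cylinder cluster is at most $\varpi(n,0)\,O(K)=O(1)$. Restoring the tail thus adds $O(K)$ expected crossings. Tail clusters are also reached in $O(K)$ crossings, since $h_b=1/2+o(1)$. So $N(p^s)=O(K)$.

Each tail cluster has stationary weight $\varpi(n,0)h_b$ before normalization. Thus every cluster has mass $\Theta(1/K)$ under the crossing chain and, by (R1), under $p^s$. Lemma B.4 completes the proof. ∎

#### Boosting creates drift

**Lemma D.5.** Consider $p_\delta$ with $0<\delta<1/D$, and put $\xi=\delta\Lambda$.

1. If $\delta\le M^{-0.996}$, then $\theta^{-1}\ge1+\xi/2$ and $T\ge M/(3\delta(1+\xi))$.
2. If $\delta>M^{-0.996}$, then $\theta^{-1}\ge M^{0.002}$.

*Proof.* Write $\eta=D\delta$. The diagonal block is $P+E$ with $E=-\eta P+\delta R$, whose absolute row sums are at most $2\eta$.

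(1) Leaving the cluster requires a rare step, so $\eta T\ge1$. By (1), $\|g-T\mu\|_1=O(\eta T\log M)$. Substitute this back into (1). The columns of $Z$ sum to zero, so $(\mu EZ)(x)=\delta\Lambda_x/M$, and
$$g(x)=\frac TM(1+\delta\Lambda_x)+O(1+\eta^2T\log M).$$
By (3), $\eta^2T\log M\le(\delta T/M)M^{0.01}$. Summing over $x\in\{a,b\}$ and using $g(a)+g(b)=1/\delta$ gives $1=O((\delta T/M)(1+\xi))$. Since $\xi=O(M^{0.004}\log M)$, the whole error is $O((\delta T/M)M^{0.01})$. Lemma D.2 now yields
$$g(a)=\frac TM\big(1+\xi+O(M^{-0.008}\xi)\big),\qquad g(b)=\frac TM\big(1+O(M^{-0.008}\xi)\big).$$
As $M^{-0.008}\xi=o(1)$, their ratio is $1+(1+o(1))\xi$. Their sum is at most $3(1+\xi)T/M$. Both claims follow.

(2) We have $g=\nu\sum_t(1-\eta)^tP^t$, where $\nu=\mathbf 1_{x_\circ}+\delta gR$. The measure $\nu$ is supported on landings and has mass $\eta T$. Therefore
$$g(b)\le\eta T\sum_{t\ge L}(1-\eta)^t\Big(\frac1M+\lambda^t\Big)\le(1-\eta)^L\delta T\Big(\frac1{M\delta}+\frac{D\lambda^L}{1-\lambda}\Big)\le2M^{-0.004}(1-\eta)^L\delta T.$$

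For dense neighbors $x,y$, we have $g(y)\ge\frac{1-\eta}6g(x)$. Every state is within $10r$ of a marked state, so the marked states have total $g$-mass at least $(\frac{1-\eta}6)^{10r}7^{-10r}T$. Each of them has a rare edge to any fixed $w\in A$, and $w$ is within $\rho$ of $a$. By (3),
$$g(a)\ge\Big(\frac{1-\eta}6\Big)^{\rho+10r}7^{-10r}\delta T\ge M^{-0.001}(1-\eta)^L\delta T.$$
Dividing the two bounds proves the claim. ∎

#### Completing the proof

By Lemma D.3, it suffices to treat $p_\delta$. If $\delta=0$, the walk never crosses. If $\delta=1/D$, it visits only landings and never takes a $b$-edge. In both cases the hitting time is infinite.

Otherwise, the walk must take the $b$-edge of cluster $(n,0)$. In the contracted cylinder it starts at the head of that edge. By Kac's return time formula, applied to the chain of edges, it makes $1/(\varpi(n,0)h_b)$ crossings in expectation until it takes that edge. Each sojourn has conditional mean $T$, so (5) gives
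$$H:=\mathbb E_{X_{\rm in}}[\tau_{X_{\rm out}}]\ge Tm\sum_{i=0}^{n-1}\theta^{-i}.$$
In case (1) of Lemma D.5, Bernoulli's inequality gives
$$H\ge\frac{Mm}{6\delta}\sum_{i=0}^{n-2}(1+\xi/2)^i\ge\frac{Mm\Lambda}{12}\binom{n-1}2=\Omega(KMn\Lambda).$$
In case (2), $T\ge1$ and $n\ge2000$ give
$$H\ge mM^{0.002(n-1)}\ge mn^2M^3=\Omega(KMn\Lambda).$$
Finally, $n\Lambda=\Omega(\min\{\sqrt K\Lambda,1/\varepsilon\})$. Since $\rho\ge\alpha(\log M)/(2r)$, Lemma D.2 gives $\Lambda=\Omega(7^{-19r}M\log M)$. This proves Theorem 5.1. ∎

### D.3 Proof of Corollary 5.2

The first claim combines Theorems 3.1 and 5.1.

For the second, Theorem 3.1 with $r=\lfloor\gamma^{-1}\log K\rfloor$ gives hitting time $O(KM^2\log M)$. Conversely, suppose a depth-$r$ rule attains $O(KM^2\log^4M)$. If $r>\alpha\log M$, then $r>\frac\alpha2\log K$. Otherwise, Theorem 5.1 gives
$$7^{19r}=\Omega(\sqrt K/\log^3M)=\Omega(K^{1/14}).$$
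In either case, $r=\Omega(\log K)$. ∎

### D.4 Proof of Theorem 5.4

Let $D=\lfloor M/2\rfloor$. Give each $x\in V$ rare edges of probability $\varepsilon$ to $D$ distinct states at distance at least $2$ from $x$ and greater than $L$ from $b$. The six dense edges share the remaining probability equally.

Arrange $K$ copies in a directed cycle by redirecting one rare edge of $b$ to the entry of the next copy. Let $X_{\rm in}$ and $X_{\rm out}$ be the entries of the first and last copies, so that $K-1$ crossings are required. For every $p^s$, the crossing chain is a deterministic cycle, and the clusters have equal stationary mass by symmetry. Lemmas D.1 and B.4 show that the instance is strongly admissible.

All rows have the same multiset of entries. A probability-only sampler therefore chooses its sequence of dense and rare steps independently of the uniform choices of successor. Condition on this sequence, and project the walk onto $V$.

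After any rare step, every vertex has probability at most $2/D$, and the walk is at distance greater than $L$ from $b$. Dense steps preserve the bound $2/D$, since $P$ is doubly stochastic. Hence a rare step other than the first can cross only if it is immediately preceded by at least $L$ dense steps. It then crosses with probability at most $2/D^2$. The first rare step crosses with probability at most $1/D$.

The expected number of crossings in $t$ steps is therefore at most
$$\frac1D+\frac{2t}{LD^2}.$$
For $t=\lfloor(K-1)LD^2/8\rfloor$, this is at most $(K-1)/2$. By Markov's inequality, the target is reached by time $t$ with probability at most $1/2$. The expected hitting time is thus at least $t/2=\Omega(KM^2\log M)$. ∎
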